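# A Short Proof of the Optimality Bounds for Nash-Bargaining-Based Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Vazirani gave lower bounds on each agent's utility in Nash-bargaining-based matching markets, using four separate arguments with Lagrange multipliers. We derive the bounds from one comparison allocation: an agent is handed a bundle of her choice, and everyone else is scaled down to make room. The argument covers one-sided markets with concave, non-decreasing utilities that vanish at zero, including disagreement points and several types of goods, as well as two-sided markets with linear utilities. For one-sided markets without disagreement points, it gives the best possible constant for every bundle. Two of the four original bounds turn out to be false for small bundles under nonlinear utilities, and we determine exactly where they hold. We also prove a corrected form of the accompanying Frank-Wolfe theorem for linear utilities. With exact subproblem solutions, convergence is geometric for a suitable constant step size, but can be only polynomial for the step size originally prescribed.

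**Key words:** matching markets, Nash bargaining, equal-share fairness, proportional fairness, Frank-Wolfe algorithm

## 1. Introduction

A Nash-bargaining-based matching market chooses a fractional perfect matching that maximizes the product of the agents' gains. Hosseini and Vazirani (2021), henceforth HV, proposed these markets as a tractable alternative to the pricing mechanism of Hylland and Zeckhauser (1979). The resulting allocation need not be envy-free, so one wants to know how badly an individual agent can fare.

The main result proved in HV answers this question with a family of *optimality bounds*, their Lemmas 1–4. These extend equal-share fairness from linear to concave utilities. They also allow the logarithm in the objective to be replaced by a function with Lipschitz gradient. On this basis HV state their Theorem 2, a convergence result for a generalized Frank-Wolfe algorithm, for which they give no separate proof.

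We give a much shorter proof of the optimality bounds, and then treat the convergence theorem. Some of the statements in HV are false as printed. In those cases we give a counterexample and prove a corrected statement.

### 1.1. The Idea Needed

Let $x^*$ be the Nash bargaining allocation for $n$ agents whose disagreement utilities are zero, and let $u_k^*$ be the utility of agent $k$. Take a bundle $y$ of total size at most one that contains at most $\mu$ of any single good. Give $y$ to agent $i$, and multiply all other bundles by $1-\mu$. No good is overused, and by concavity every other agent keeps at least a $1-\mu$ fraction of her utility.

No feasible allocation can make the ratios of new to old utilities sum to more than $n$. Therefore
$$\frac{u_i(y)}{u_i^*}+(n-1)(1-\mu)\le n,\qquad\text{that is,}\qquad u_i(y)\le\bigl(1+(n-1)\mu\bigr)u_i^*.$$

The same allocation handles disagreement points, several types of goods and two-sided markets. No multipliers or subgradients are needed.

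### 1.2. Our Results

In Section 3.1 we prove a single bound, Theorem 1, for one-sided markets with concave, non-decreasing utilities that vanish at zero. It has two consequences.

- It strengthens HV's Lemmas 1 and 3 on every bundle for which they are valid in general. This includes equal-share fairness for concave utilities. For linear utilities it strengthens them on all bundles. Proposition 1 shows that our constant is optimal for each bundle.
- It strengthens HV's Lemma 2, on non-negative disagreement points, and removes the curvature parameter from that bound.

In Section 3.2 we prove HV's Lemma 4, for linear two-sided markets, exactly as stated.

In Section 4 we turn to HV's Theorem 2. For linear utilities and exact subproblem solutions, we prove geometric convergence with a constant step size and an $O(t^{-3})$ rate with HV's step size. An example rules out geometric convergence for the latter. We also recover HV's operation count for approximate subproblem solutions, after adding a necessary term and normalizing their stopping tolerance.

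### 1.3. Related Results

Equal-share fairness for linear utilities is due to Panageas et al. (2021). The closest argument to ours is that of Tröbst and Vazirani (2024), who prove 2-envy-freeness for linear utilities by an exchange between two agents. Summing their inequalities already gives the constant $1/(2n-1)$ in the linear case. That summation uses additivity and does not extend to concave utilities, for which we know of no proof other than HV's.

The inequality on utility ratios is the classical *proportional fairness* condition (Kelly 1997, Bertsimas et al. 2011). Aziz et al. (2026) use it for concave utilities. Testing it against a deviating allocation is a standard way to obtain fairness guarantees; see, for example, Fain et al. (2016). Our contribution is the deviation that yields all of HV's bounds, together with the sharp constants and the corrections.

The methods of Section 4 are known. Nesterov (2018) proved an $O(t^{-2})$ rate for the step size used in HV. Geometric rates for other step sizes were obtained by Ghadimi (2019) and Peña (2023), and for a variant of the method by Zhao and Zhu (2022). Our proof of Theorem 3(i) is the usual one for such results. The analysis of matrix scaling and rounding adapts those of Altschuler et al. (2017), Dvurechensky et al. (2018) and Lin et al. (2022).

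## 2. Preliminaries

### 2.1. The Market Model

There are $n\ge2$ agents and $m\ge1$ types of goods, with $n$ goods of each type. The ordinary matching market is the case $m=1$.

A *bundle* is a vector $y\in\mathbb R_+^{[n]^m}$, indexed by tuples containing one good of each type. Its *size* $|y|$ is the sum of its entries. The *load* of a good in $y$ is the sum of the entries whose tuple contains that good. We write $\mu(y)$ for the largest load, so $\mu(y)\le|y|$. For $m=1$ we have $\mu(y)=\max_j y_j$. The all-ones bundle is denoted by $e$.

A *partial allocation* $z=(z_1,\dots,z_n)$ gives each agent a bundle of size at most one, with total load at most one on every good. The set $\mathcal X$ of *fractional perfect matchings* consists of the partial allocations for which all these constraints are tight.

Agent $k$ has a concave, non-decreasing utility $u_k$ on bundles, with $u_k(0)=0$, and a disagreement utility $c_k\ge0$. As in HV, some point of $\mathcal X$ is assumed to give every agent more than her disagreement utility. Let $x^*$ maximize $\sum_k\log(u_k(x_k)-c_k)$ over $\mathcal X$, and put
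$$u_k^*=u_k(x_k^*),\qquad v_k=u_k^*-c_k>0.$$

### 2.2. Proportional Fairness

We state the optimality condition for $N$ players, so that it also applies to two-sided markets.

**Lemma 1.** *Let $V_1,\dots,V_N$ be concave, non-decreasing functions on partial allocations. Suppose $x^*$ maximizes $\sum_p\log V_p$ over the points of $\mathcal X$ at which all $V_p$ are positive. Then every partial allocation $z$ satisfies*
$$\sum_{p=1}^N\frac{V_p(z)}{V_p(x^*)}\le N.$$

All proofs are in Appendix A.

## 3. Optimality Bounds

### 3.1. One-Sided Matching Markets

**Theorem 1.** *In the market of Section 2.1, the following hold for every agent $i$.*

*(i) If $c=0$, then every bundle $y$ satisfies*
$$u_i(y)\le\bigl(\max\{1,|y|\}+(n-1)\mu(y)\bigr)\,u_i^*.\tag{1}$$

*(ii) Suppose $\sigma\in[0,1)$ and $\hat x\in\mathcal X$ satisfy $c_k\le\sigma u_k(\hat x_k)$ for all $k$. Then every bundle with $|y|\le1$ satisfies*
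$$u_i(y)-c_i\le\Bigl(1+\Bigl(\frac{n}{1-\sigma}-1\Bigr)\mu(y)\Bigr)\,v_i.\tag{2}$$

**Remark 1.** HV's Lemma 2 is the case $m=1$, $y=\hat x_i$ of (2), with the larger coefficient $n/(1-\sigma\rho)$ in place of $n/(1-\sigma)-1$. Here $\rho\ge1$ is a ratio of largest to smallest marginal utilities. Their proof divides by $1-\sigma\rho$ and so presupposes $\sigma\rho<1$. Theorem 1 needs only $\sigma<1$.

Substituting particular bundles in (1) gives the fairness guarantees.

**Corollary 1.** *Let $c=0$. Then:*

*(a) $u_i^*\ge\frac1n\max_{|y|=1}u_i(y)$;*

*(b) $u_i^*\ge u_i(e)/(2n^m-n^{m-1})$, which for $m=1$ is $u_i(e)/(2n-1)$;*

*(c) if $m=1$, then $u_i^*\ge u_i(\mathbf 1_S)/(n+|S|-1)$ for every nonempty set $S$ of goods.*

These improve the denominators $n+1$, $2n^m$ and $n+|S|$ in HV's Corollary 1, Corollary 5 and Proposition 1. The last two are stated there for linear utilities.

**Proposition 1.** *For all $n\ge2$, $m\ge1$ and every nonzero bundle $y$, there is a market with $c=0$ and piecewise-linear concave utilities in which (1) is an equality. If $|y|\ge1$, the utilities can be taken to be linear.*

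HV's Lemmas 1 and 3 both assert the inequality
$$u_i(y)\le\bigl(|y|+n\mu(y)\bigr)u_i^*.\tag{3}$$
Lemma 1 asserts it for $m=1$ and all $y$. Lemma 3 asserts it for all $m$ and $y=\theta e$ with $\theta>0$. We can now say exactly when it is true.

**Corollary 2.** *Let $c=0$. Inequality (3) holds whenever $|y|+\mu(y)\ge1$. It holds for all $y$ if $u_i$ is positively homogeneous, for instance linear or Leontief. For every nonzero $y$ with $|y|+\mu(y)<1$, it fails in some market.*

**Remark 2.** The proof of HV's Lemma 1 uses $1+(|y|-1)\alpha_i\le|y|$ for a multiplier $\alpha_i\in[0,1]$. This step can fail when $|y|<1$. Their Corollaries 2–4 are derived from arbitrarily small bundles and are also false. For $m=1$, give all agents the utility $\sum_j\min\{y_j,\eta\}$ (for Corollaries 2 and 3) or $\min\{|y|,\eta\}$ (for Corollary 4), with $\eta>0$ small. The corollaries promise utility $1/2$, but no bundle is worth more than $n\eta$.

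### 3.2. Two-Sided Matching Markets

Let $m=1$, and call the goods *jobs*. Agent $i$ has utility $u_i(x_i)=\sum_ju_{ij}x_{ij}$ and job $j$ has utility $w_j(x)=\sum_kw_{kj}x_{kj}$, with non-negative coefficients. Now $x^*$ maximizes the product of all $2n$ utilities over $\mathcal X$, and we assume this product is positive. Following HV, put
$$\bar w_{ij}=\frac{w_{ij}}{\max_kw_{kj}},\qquad W_i=\min\Bigl\{n,\ \max_{j,k}\frac{w_{ij}}{w_{kj}}\Bigr\},$$
where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Theorem 2** (HV, Lemma 4). *For every agent $i$ and every $y\in\mathbb R_+^n$,*
$$\frac{u_i(y)}{u_i^*}+\sum_j\bar w_{ij}y_j\le\min\bigl\{2n|y|,\ (1+W_i)|y|+2n\mu(y)\bigr\}.$$

HV's Proposition 2 follows by taking $y$ to be the indicator vector of a set of jobs.

## 4. The Generalized Frank-Wolfe Algorithm

Let $c=0$, and let the utilities $u_i(y)=\langle u_i,y\rangle$ be linear. Fix thresholds $\ell_i>0$. Let $\varphi_i$ equal the logarithm on $[\ell_i,\infty)$ and its tangent at $\ell_i$ below that point. For a fixed $\zeta>0$, HV maximize $F=f+\zeta h$ over $\mathcal X$, where
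$$f(x)=\sum_i\varphi_i(u_i(x_i)),\qquad h(x)=-\sum_ax_a(\log x_a-1),$$
and $a$ ranges over $[n]^{m+1}$. Put $K=\max_i\|u_i\|_\infty/\ell_i$. By Corollary 1(a), the choice $\ell_i=\|u_i\|_\infty/n$ is a valid lower bound on $u_i^*$, and it gives $K=n$ for every $m$.

The algorithm starts at the uniform point $x^0$. In iteration $t$ it computes $g=\nabla f(x^t)$, finds an *atom* $\hat x^t$ maximizing
$$H(z)=\langle g,z\rangle+\zeta h(z)$$
over $\mathcal X$, and sets $x^{t+1}=(1-\tau_t)x^t+\tau_t\hat x^t$. HV prescribe
$$\tau_t=\frac{6(t+1)}{(t+2)(2t+3)}.\tag{4}$$
An atom in $\mathcal X$ is *$\delta$-accurate* if its value is within $\delta$ of the maximum of $H$.

Atoms are computed by greedy scaling. For a tensor $B$, let $r_0,\dots,r_m\in\mathbb R^n$ be its margins, and let $E=\sum_k\|r_k-\mathbf 1\|_1$.

1. Start from $B=\exp(g/\zeta)$, taken entrywise.
2. Choose a direction $k$ maximizing $-\sum_j\log r_{kj}$, and divide each slice $j$ in that direction by $r_{kj}$. Repeat until $E\le\varepsilon$.
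3. In each direction in turn, scale every slice of mass greater than one down to mass one. Complete the result to a point of $\mathcal X$ as in the proof of Lemma 1.

**Theorem 3.** *Let $\Delta_t=\max_{\mathcal X}F-F(x^t)$, $\bar\tau=\zeta/(\zeta+K^2)$ and $R=\|g\|_\infty/\zeta$.*

*(i) Suppose all atoms are $\delta$-accurate, where $\delta\ge0$. The constant step size $\bar\tau$ gives $\Delta_t\le(1-\bar\tau)^t\Delta_0+\delta$. The step size (4) gives $\Delta_t\le\delta+O(t^{-3})$, with a constant depending on the instance and on $\zeta$.*

*(ii) With tolerance $\varepsilon>0$, the scaling routine stops after at most $1+8n(m+1)^2R/\varepsilon$ steps. Its output is $\delta$-accurate for $\delta=\zeta\varepsilon(1+(m+2)R+m\log n)$.*

*(iii) Let $\varepsilon'=(m+1)\log n/(8R)$. With tolerance $\varepsilon=n\varepsilon'$, one iteration of the algorithm takes*
$$O\Bigl(mn^{m+1}\Bigl(1+\frac{\|g\|_\infty^2}{\zeta^2\log n}\Bigr)\Bigr)\tag{5}$$
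*arithmetic operations, counting $\exp$ and $\log$ at unit cost.*

HV's Theorem 2 claims that the algorithm converges linearly with step size (4). If this is read as an $O(1/t)$ error bound for exact atoms, it follows from (i). In the usual, geometric sense it is false.

**Proposition 2.** *For $n=2$, every $m\ge1$ and every $\zeta\in(0,1/4]$, there is an instance on which the scaling routine returns exact atoms, yet the step size (4) gives $\Delta_t=\Omega(t^{-36/5})$.*

**Remark 3.** HV's operation count is (5) without the term 1. That term is necessary. If all utility coefficients equal one and $m,\zeta$ are fixed, their count is $o(n^{m+1})$, less than the number of entries of an iterate.

HV also use the tolerance $\varepsilon'$ on tensors of mass $n$, whereas the analysis of Lin et al. (2022) concerns mass one. Our $n\varepsilon'$ is the corresponding rescaling. With the unscaled tolerance, (ii) multiplies the second term of (5) by $n$, and we do not prove HV's count in that case. Finally, for any fixed tolerance we guarantee convergence only up to the additive error $\delta$.

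## 5. Conclusions

The optimality bounds for Nash-bargaining-based matching markets follow from proportional fairness, applied to one natural allocation. For one-sided markets without disagreement points, this argument gives the optimal constant for every bundle. We have not determined whether the bounds for nonzero disagreement points or for two-sided markets are tight.

## Appendix A. Proofs of Statements

### A.1. Proof of Lemma 1

Suppose $z$ has total mass $n-D$ with $D>0$. Its vectors of slacks $d_0,\dots,d_m\in\mathbb R_+^n$, one for the agents and one for each type of goods, each sum to $D$. Adding $D^{-m}d_0\otimes\dots\otimes d_m$ to $z$ gives a point of $\mathcal X$ and decreases no $V_p$. So we may assume $z\in\mathcal X$.

Put $\gamma_p=V_p(z)/V_p(x^*)$, and compare $x^*$ with $(1-t)x^*+tz$. For small $t>0$, concavity and optimality give $\sum_p\log(1-t+t\gamma_p)\le0$. Dividing by $t$ and letting $t\to0$ gives $\sum_p(\gamma_p-1)\le0$. ∎

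### A.2. Proof of Theorem 1

Let $|y|\le1$ and $\mu=\mu(y)$. Define
$$z_i=y,\qquad z_k=(1-\mu)x_k^*\quad(k\ne i).\tag{6}$$
Each good has total load at most $\mu+(1-\mu)=1$, so $z$ is a partial allocation. For $k\ne i$, concavity and $u_k(0)=0$ give $u_k(z_k)-c_k\ge v_k-\mu u_k^*$. Lemma 1, with $V_k=u_k-c_k$, therefore yields
$$\frac{u_i(y)-c_i}{v_i}\le1+\mu\sum_{k\ne i}\frac{u_k^*}{v_k}.\tag{7}$$

(i) When $c=0$, the sum in (7) equals $n-1$, which proves (1) for $|y|\le1$. For $|y|>1$, apply this to $y/|y|$ and use $u_i(y)\le|y|\,u_i(y/|y|)$.

(ii) The hypothesis says that $(1-\sigma)c_k\le\sigma(u_k(\hat x_k)-c_k)$. Lemma 1, applied to $\hat x$, gives $\sum_kc_k/v_k\le n\sigma/(1-\sigma)$. Hence
$$\sum_k\frac{u_k^*}{v_k}=n+\sum_k\frac{c_k}{v_k}\le\frac n{1-\sigma}.$$
The term $k=i$ on the left is at least one, so (7) gives (2). ∎

### A.3. Proofs of Proposition 1 and Corollary 2

*Proposition 1.* Choose a good whose load in $y$ is $\mu(y)$, and let $L(b)$ be its load in a bundle $b$. Put $u_k(b)=L(b)$ for $k\ne i$, and
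$$u_i(b)=(n-1)L(b)+\begin{cases}|b|&\text{if }|y|\ge1,\\ \min\{1,|b|/|y|\}&\text{if }|y|<1.\end{cases}$$
Then $u_i(y)=\max\{1,|y|\}+(n-1)\mu(y)$, so it suffices to show that $u_i^*=1$.

If $x\in\mathcal X$ and $p=L(x_i)$, the product of utilities is at most
$$\bigl(1+(n-1)p\bigr)\Bigl(\frac{1-p}{n-1}\Bigr)^{n-1}.$$
For $p>0$ this is less than $(n-1)^{-(n-1)}$, by the AM–GM inequality. That value is attained with $p=0$ by sharing the chosen good equally among the other agents. Thus $p=0$ at the optimum, and $u_i^*=1$. ∎

*Corollary 2.* The coefficient in (1) is at most that in (3) exactly when $|y|+\mu(y)\ge1$. Theorem 1 and Proposition 1 now give the first and last claims. If $u_i$ is homogeneous, both sides of (3) are homogeneous in $y$, so we may scale to $|y|=1$. ∎

### A.4. Proof of Theorem 2

By homogeneity, assume $|y|=1$. Put $\mu=\mu(y)$, $w_j^*=w_j(x^*)$ and
$$\beta=\sum_j\frac{w_{ij}x_{ij}^*}{w_j^*}.$$
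Each term of $\beta$ is at most one. Also $w_j^*$ lies between $\min_kw_{kj}$ and $\max_kw_{kj}$, and $\sum_jx^*_{ij}=1$. Hence $\beta\le W_i\le n$ and $w_{ij}/w_j^*\ge\bar w_{ij}$.

Under the allocation (6), each agent other than $i$ has utility ratio $1-\mu$, and
$$w_j(z)=w_{ij}y_j+(1-\mu)(w_j^*-w_{ij}x_{ij}^*).$$
Lemma 1 with $N=2n$ gives
$$\frac{u_i(y)}{u_i^*}+\sum_j\bar w_{ij}y_j\le2n-(1-\mu)(2n-1-\beta)=2n\mu+(1-\mu)(1+\beta).$$
The right side is at most $2n$, and it is also at most $1+W_i+2n\mu$. ∎

### A.5. Proof of Theorem 3

(i) Write $x=x^t$, $\hat x=\hat x^t$, $d=\hat x-x$ and $D=\sum_i\|d_i\|_1^2$. Since $\varphi_i'$ is $\ell_i^{-2}$-Lipschitz, the derivative of $\tau\mapsto f(x+\tau d)$ is $K^2D$-Lipschitz. On $(0,1)$, the second derivative of $\tau\mapsto h(x+\tau d)$ is $-\sum_{a:\,d_a\neq0}d_a^2/(x_a+\tau d_a)$. This is at most $-D$, by the Cauchy–Schwarz inequality applied to each agent's bundle, which has size one. Thus
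$$f(x+\tau d)\ge f(x)+\tau\langle g,d\rangle-\tfrac12K^2D\tau^2,$$
$$h(x+\tau d)\ge(1-\tau)h(x)+\tau h(\hat x)+\tfrac12D\tau(1-\tau).$$

For $\tau\le\bar\tau$ we have $K^2\tau\le\zeta(1-\tau)$, and so
$$F(x+\tau d)-F(x)\ge\tau\bigl(H(\hat x)-H(x)\bigr).$$
Concavity of $f$ gives $H(z)-H(x)\ge F(z)-F(x)$ for all $z\in\mathcal X$. Hence $H(\hat x)-H(x)\ge\Delta_t-\delta$, and
$$\Delta_{t+1}-\delta\le(1-\tau_t)(\Delta_t-\delta)\qquad\text{whenever }\tau_t\le\bar\tau.$$

This proves the first claim. For (4), we have $\tau_t\to0$ and $1-\tau_t=P_t/P_{t+1}$, where $P_t=t(t+1)(2t+1)$. So $P_t(\Delta_t-\delta)$ is eventually non-increasing, which proves the second.

(ii) Put $q=m+1$. During scaling, $B_a=\exp(g_a/\zeta+\sum_k\lambda_{k,a_k})$ for vectors $\lambda_0,\dots,\lambda_m$ that are initially zero. The function
$$\Phi(\lambda)=\sum_aB_a-\sum_{k,j}\lambda_{kj}$$
is convex, with partial derivatives $r_{kj}-1$. A step in direction $k$ makes the mass of $B$ equal to $n$ and sets
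$$\lambda_{kj}=-\log\sum_{a:\,a_k=j}\exp\Bigl(g_a/\zeta+\sum_{l\ne k}\lambda_{l,a_l}\Bigr).$$
Since $0\le g_a/\zeta\le R$, the entries of any one $\lambda_k$ always differ by at most $R$.

Let $\Phi_s$ and $E_s$ denote the values after $s\ge1$ steps. A further step in direction $k$ lowers $\Phi$ by $-\sum_j\log r_{kj}$. By Pinsker's inequality, this is at least $\|r_k-\mathbf 1\|_1^2/(2n)$. The greedy choice therefore gives
$$\Phi_s-\Phi_{s+1}\ge\frac{E_s^2}{2nq^2}.$$

Suppose that $E_s>\varepsilon$ for $1\le s<T$. Each vector $r_k-\mathbf 1$ sums to zero, and each $\lambda_k^s-\lambda_k^T$ is within $R$ of a constant vector. Convexity then gives $\Phi_s-\Phi_T\le RE_s$. Put $b_s=\varepsilon+(\Phi_s-\Phi_T)/R$, a positive, non-increasing sequence for $1\le s\le T$. For $s<T$ we have $b_s\le2E_s$, and hence
$$\frac1{b_{s+1}}-\frac1{b_s}\ge\frac{b_s-b_{s+1}}{b_s^2}\ge\frac1{8nq^2R}.$$
Summing over $s$ and using $b_T=\varepsilon$ gives $T-1\le8nq^2R/\varepsilon$.

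For accuracy, let $B$ be the final scaled tensor and $\hat x$ its rounding. Substitution shows that every $z\in\mathcal X$ satisfies
$$H(z)=\zeta\bigl(\Phi(\lambda)-\mathrm{KL}(z\|B)\bigr),\qquad\mathrm{KL}(z\|B)=\sum_az_a\log\frac{z_a}{B_a}\ge0.\tag{8}$$
So the error of $\hat x$ is at most $\zeta\,\mathrm{KL}(\hat x\|B)$.

Rounding removes mass at most $\sum_{k,j}(r_{kj}-1)_+\le\varepsilon$ and adds back the same amount. Thus $\sum_a(\hat x_a-B_a)_+\le\varepsilon$. The entries of $B$ have mean $n^{-m}$ and ratios at most $\exp((m+2)R)$, so $\log(1/B_a)\le(m+2)R+m\log n$. Terms of $\mathrm{KL}(\hat x\|B)$ with $\hat x_a\le B_a$ are non-positive. For the others, $\hat x_a\le1$ gives
$$\hat x_a\log\frac{\hat x_a}{B_a}\le(\hat x_a-B_a)\Bigl(1+\log\frac1{B_a}\Bigr).$$
Summing proves the stated accuracy.

(iii) With $\varepsilon=n\varepsilon'$, there are at most $1+64qR^2/\log n$ scaling steps. All $q$ margins can be computed in $O(n^q+n^{q-1}+\dots+n)=O(n^q)$ operations, by repeatedly summing out the last index. So each step costs $O(n^q)$. The gradient, the rounding and the update together cost $O(qn^q)$. ∎

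### A.6. Proof of Proposition 2

Agent $i\in\{1,2\}$ values a tuple at 1 if its first good is $i$, and at 0 otherwise. Take any thresholds $\ell_i\le1/2$; this includes both HV's choice and ours. Let $x(p)\in\mathcal X$ be the allocation in which each agent spreads mass $p$ uniformly over the tuples she values, and mass $1-p$ uniformly over the rest. Then $x^0=x(1/2)$.

At $x(p)$ with $p\ge1/2$, the tensor $\exp(g/\zeta)$ has constant margins. One scaling step therefore produces a point of $\mathcal X$, which is the exact atom by (8). This atom is $x(\psi(p))$, where
$$\psi(p)=\frac1{1+\exp(-\xi)},\qquad\xi=\frac1{\zeta p}\ge4.$$
The map $\psi$ sends $[1/2,1]$ into $(1/2,1)$, and
$$0<-\psi'(p)\le2\xi\exp(-\xi)\le8\exp(-4)<\tfrac15.$$
It thus has a unique fixed point $p^*\in(1/2,1)$. The allocation $x(p^*)$ is its own atom, so it maximizes $F$, by the inequality $F(z)-F(x)\le H(z)-H(x)$.

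Write $x^t=x(p_t)$. By the mean value theorem,
$$p_{t+1}-p^*=\bigl(1-\tau_t(1+\gamma_t)\bigr)(p_t-p^*)\qquad\text{for some }\gamma_t\in(0,\tfrac15).$$
Since $\tau_0=1$ and $p_0\ne p^*$, we have $p_1\ne p^*$. For $t\ge1$ we have $\tau_t\le4/5$, so the factor above is at least $1-\frac65\tau_t>0$. As $\tau_t=3/t+O(t^{-2})$, multiplying these factors gives $|p_t-p^*|=\Omega(t^{-18/5})$.

Finally, $p\mapsto F(x(p))$ has second derivative at most $-2\zeta/(p(1-p))\le-8\zeta$ on $(1/2,1)$. Therefore $\Delta_t\ge4\zeta(p_t-p^*)^2=\Omega(t^{-36/5})$. ∎
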